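\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Ltwo{{\mathbb L_2}}
\def\wass{{\sf W}}
\def\KL{{\sf KL}}
\def\FI{{\sf FI}}
\def\law{{\mathcal L}}
\def\ent{{\mathcal H}}
\def\free{{\mathcal F}}
\def\rmd{{\,\rm d}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Wasserstein Guarantees for Score-Based Models from a Log-Sobolev Inequality Alone: Lipschitz Samplers and Polynomial Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wasserstein guarantees for score-based models usually require some convexity of the target, a Lipschitz score, and an accurate estimate of that score. We study what is possible when the target on $\R^d$ is only known to satisfy a log-Sobolev inequality, and need not have a density. We prove that every such target is generated to Wasserstein-2 error $\eps\sqrt d$ by $\mathrm{poly}(1/\eps)$ Euler steps driven by a $\mathrm{poly}(1/\eps)$-Lipschitz score model. Hence every log-Sobolev measure is, at this scale, the image of a Gaussian under a map whose Lipschitz constant is independent of the dimension. We deduce that the whole class can be learned to error $\eps\sqrt d$ from a number of samples polynomial in $d$, for every fixed $\eps$. In contrast, statistical query algorithms need exponentially many queries or exponentially small tolerance. The main tool is a regularity theorem for arbitrary data: at most noise levels, the negative log density has a majorant with dimension-free Hessian bound $\Lambda$ whose average excess is $\mathcal O(d/\Lambda^2)$, where ordinary regularization gives $\mathcal O(d/\Lambda)$.
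\end{abstract}

\section{Introduction}

\textit{Score-based generative models} perturb the data with Gaussian noise, fit the gradient of the log density of the noisy data, and use the fitted vector field to drive a sampler~\cite{SE19,HJA20,SSK21}. They succeed in very high dimension, on data that are far from log-concave and may lie on a manifold. A central task for theory is to identify a property of the data that makes this possible.

The convergence literature treats the score estimate as given, and it falls into two groups. Bounds in total variation or Kullback--Leibler (KL) divergence hold for nearly arbitrary targets~\cite{CCL23,BDDD24,CCDR26}. Bounds in Wasserstein distance usually propagate errors through a stable dynamics. They therefore assume strong or weak log-concavity, together with regularity of the score~\cite{GNZ25,GO25,PTW26}. Our starting point is the work of Yu and Yu~\cite{YY25}, who compare discretization schemes for smooth, strongly log-concave targets and use the Hessian of the log density to improve their bounds. They close by asking for a Wasserstein theory under weaker conditions on the data.

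A second question is whether the model can be learned at all. For H\"older and Besov classes the required sample size is exponential in the dimension~\cite{OAS23}. Recent results avoid this for more regular targets through low-degree polynomials. Bizeul and Klartag prove dimension-free polynomial approximation under strongly log-concave measures and apply it to regression~\cite{BK25,BK27}. The preprint~\cite{LD26} uses polynomial regression to reach Wasserstein error $\eps\sqrt d$, on a regular class of targets, with $d^{\mathcal O(\eps^{-2/3})}$ samples and operations.

In this work we replace both convexity and smoothness by a single isoperimetric condition, the log-Sobolev inequality (LSI). This condition is natural because every Lipschitz image of a Gaussian satisfies it. So does the output of every Euler sampler with a Lipschitz score model and a Gaussian start. We prove a converse: up to Wasserstein error $\eps\sqrt d$, such samplers produce \emph{all} log-Sobolev measures.

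Our contributions are the following.
\begin{itemize}
\setlength\itemsep{0.02em}
\item In Section~\ref{sec:reg}, we show that for \emph{any} data distribution with finite second moment, the score at most noise levels is close to a gradient field with a dimension-free Lipschitz constant. The potential of this field dominates the true negative log density, with a second-order gap (Theorem~\ref{thm:reg}).
\item In Section~\ref{sec:conv}, we prove that under an LSI the Euler scheme driven by this field converges in a dimension-free number of steps (Theorem~\ref{thm:conv}). This gives an approximate Lipschitz transport from the Gaussian to every log-Sobolev measure (Corollary~\ref{cor:transport}).
\item In Section~\ref{sec:learn}, we prove that log-Sobolev measures and their mixtures can be learned from polynomially many samples (Theorem~\ref{thm:learn}). We also show that low-order moments and statistical queries cannot achieve this (Theorem~\ref{thm:sq}).
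\end{itemize}
In short, an LSI alone removes the statistical curse of dimensionality at any fixed accuracy per coordinate. To our knowledge, no polynomial bound was previously known for this class. The degree of our polynomial is exponential in a power of $1/\eps$, so the bounds cited above remain much stronger on the classes they cover.

\vspace{0.2cm}
\noindent\textbf{More Related Work.}
Convergence under an LSI is well understood when the score is also assumed Lipschitz~\cite{VW19,LLT22}. The role of isoperimetry in score matching within a given model class is studied in~\cite{KHR23}. Our sampler works at a single noise level, as in~\cite{SH19}, and starts from a data point, as in~\cite{KV24}. For general targets, samplers that access the data only through score estimates need $\widetilde\Omega(\sqrt d)$ queries, even for Wasserstein error $c\sqrt d$~\cite{XP26}. Local regularity of the denoiser for general data is studied in~\cite{DF26}; we need a single globally smooth potential.

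Exact Lipschitz transport from the Gaussian is known for strongly log-concave targets and several related classes~\cite{Caf00,KM12,MS24,FMS24}. Corollary~\ref{cor:transport} is closer in spirit to Ornstein theory, where Bernoulli processes are characterized by a blowing-up property~\cite{MSh94}. Our proofs use the displacement convexity of entropy~\cite{McC97}, the HWI method of Otto and Villani~\cite{OV00}, Lasry--Lions regularization~\cite{LL86}, and minimum distance estimation~\cite{Yat85}. Bounding metric entropy by Hermite truncation follows~\cite{BK25}. Statistical query lower bounds for other Gaussian pushforwards appear in~\cite{CLL22}.

\vspace{0.2cm}
\noindent\textbf{Outline.}
Section~\ref{sec:setting} describes the setting. Sections~\ref{sec:reg}--\ref{sec:learn} state the results, and Section~\ref{sec:disc} discusses their limits. The proofs are in the Appendix.

\vspace{0.2cm}
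\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{\Ltwo}=(\E\|X\|^2)^{1/2}$, and $\law(X)$ for the law of $X$. The standard Gaussian measure on $\R^m$ is $\gamma_m$, its image under a map $G$ is $G_\#\gamma_m$, and $\wass_q$ is the Wasserstein distance of order $q$. We identify measures with their densities. The differential entropy is $\ent(\rho)=-\int\rho\log\rho$, and the relative Fisher information is $\FI(\rho\,\|\,\pi)=\int\|\nabla\log(\rho/\pi)\|^2\rmd\rho$. The letters $C,c$ denote positive absolute constants that may change from line to line.

\section{Background and Our Setting}
\label{sec:setting}

\textbf{Framework.}\quad
Let $X_0\sim p_0$ have finite second moment, and let $Z\sim\gamma_d$ be independent of it. For a noise level $s>0$, define
\[
p_s=\law(X_0+\sqrt s\,Z),\qquad V_s=-\log p_s,\qquad J(s)=\int\|\nabla V_s\|^2\rmd p_s .
\]
Up to a dilation, $p_s$ is the marginal of the Ornstein--Uhlenbeck forward process of~\cite{YY25} at time $\log(1+s)$. The score function is $-\nabla V_s$. The Fisher information $J$ is nonincreasing, and $J(s)\leqslant d/s$.

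\vspace{0.2cm}
\noindent\textbf{The Hessian.}\quad
Tweedie's formula gives
\begin{equation}
\label{eq:tweedie}
\nabla^2V_s(y)=\frac1sI_d-\frac1{s^2}\operatorname{Cov}\big(X_0\mid X_0+\sqrt s\,Z=y\big)\preccurlyeq\frac1sI_d .
\end{equation}
Thus noise bounds the Hessian from one side only, and an LSI does not supply the other side. For example, let $X_0=(\zeta,|\zeta|)/\sqrt2$ with $\zeta\sim\gamma_1$. At $y=(0,t)$ the posterior has two symmetric modes at distance proportional to $t$, so the score is not Lipschitz for any $s$.

\vspace{0.2cm}
\noindent\textbf{Discretization Scheme.}\quad
We use a score model of gradient form, $s_*=-\nabla U$, at one noise level $s$. Given a point $x\in\R^d$ and a step size $h$, the Euler--Maruyama scheme is
\begin{equation}
\label{eq:EM}
\vartheta^x_0=x+\sqrt s\,\xi_0,\qquad
\vartheta^x_{n+1}=\vartheta^x_n+h\,s_*(\vartheta^x_n)+\sqrt{2h}\,\xi_{n+1},\qquad n=0,\dots,N-1,
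\end{equation}
where $\xi_0,\dots,\xi_N$ are independent with law $\gamma_d$.

\vspace{0.2cm}
\noindent\textbf{Accuracy.}\quad
We aim for $\wass_2$ error $\eps\sqrt d$, that is, root mean square error $\eps$ per coordinate. For targets with covariance at most $I_d$, a point mass achieves $\eps=1$. The empirical measure needs $(c/\eps)^d$ samples to achieve a small $\eps$, even for a Gaussian target.

\section{Second-order Regularity for Arbitrary Data}
\label{sec:reg}

In this section we construct the potential $U$. No isoperimetric assumption is needed.

\begin{theorem}
\label{thm:reg}
Suppose that $p_0$ has finite second moment. Let $0<\tau\leqslant s$ and set $\omega(s)=J(s)-J(s+2\tau)$. There is a smooth function $U:\R^d\to\R$ such that
\begin{gather}
\Lip(\nabla U)\leqslant 8/\tau,\qquad U\geqslant V_s\ \text{ on }\R^d,\label{eq:reg1}\\
\int(U-V_s)\rmd p_s\leqslant17\,\tau\,\omega(s),\qquad
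\int\|\nabla U-\nabla V_s\|^2\rmd p_s\leqslant900\,\omega(s).\label{eq:reg2}
\end{gather}
Moreover, for every $s_0\geqslant\tau$,
\begin{equation}
\label{eq:avg}
\frac1{s_0}\int_{s_0}^{2s_0}\omega(s)\rmd s\leqslant\frac{2\tau d}{s_0^2}.
\end{equation}
\end{theorem}

Write $\Lambda=8/\tau$. By Markov's inequality, at nine tenths of the noise levels in $[s_0,2s_0]$,
\[
\int\|\nabla U-\nabla V_s\|^2\rmd p_s\leqslant\frac{C}{\Lambda s}\cdot\frac ds,\qquad
\int(U-V_s)\rmd p_s\leqslant\frac{Cd}{(\Lambda s)^2}.
\]
The first bound says that the score has a dimension-free Lipschitz approximation, with error small compared with the natural scale $d/s$. The second bound drives the rest of the paper. Regularizing $V_s$ directly, as in~\cite{LL86}, gives a gap of order $d/(\Lambda s)$. Our convergence analysis multiplies the gap by $\Lambda$, so that estimate would give nothing.

The reason for the improvement is geometric. Where $J$ is almost constant, the curve $s\mapsto p_s$ is almost a Wasserstein geodesic, and the score is almost constant along the transport rays. The score at level $s$ can then be read off from the score at level $s+\tau$ by one implicit Euler step of the probability flow. By~\eqref{eq:tweedie}, this implicit step is always a Lipschitz map.

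\section{Wasserstein Convergence Analysis under a Log-Sobolev Inequality}
\label{sec:conv}

We say that $\mu$ satisfies $\mathrm{LSI}(\kappa)$ if
\[
\int f^2\log f^2\rmd\mu\leqslant2\kappa\int\|\nabla f\|^2\rmd\mu
\]
for every bounded smooth $f$ with bounded gradient and $\int f^2\rmd\mu=1$. Rescaling reduces any value of $\kappa$ to $\kappa=1$.

\begin{assumption}
\label{asm:lsi}
The target distribution $p_0$ satisfies $\mathrm{LSI}(1)$.
\end{assumption}

Up to scaling, this covers strongly log-concave measures and their bounded perturbations. It also covers the volume measure of a closed submanifold with Ricci curvature at least one, and the output of any Lipschitz generator with Gaussian input of any dimension~\cite{BGL14}.

\begin{theorem}
\label{thm:conv}
For every $\eps\in(0,1/2]$ there are numbers $\Lambda$, $N$ and $h$, depending only on $\eps$, with
\[
\Lambda\leqslant C\eps^{-12},\qquad N\leqslant C\eps^{-45},\qquad Nh\leqslant C\log(1/\eps),
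\]
such that the following holds in every dimension. If $p_0$ satisfies Assumption~\ref{asm:lsi}, there are a noise level $s\in[\eps^2/8,\eps^2/4]$ and a $\Lambda$-Lipschitz score model $s_*=-\nabla U$, with $\int\|s_*-\nabla\log p_s\|^2\rmd p_s\leqslant\eps^8d$, for which the scheme~\eqref{eq:EM} satisfies
\[
\int\KL\big(\law(\vartheta_N^x)\,\|\,p_s\big)\,p_0({\rm d}x)\leqslant\frac{\eps^2d}{16},
\qquad
\int\wass_2^2\big(\law(\vartheta_N^x),p_0\big)\,p_0({\rm d}x)\leqslant\eps^2d .
\]
\end{theorem}

The average over $x$ is taken outside the distance. Thus a \emph{single fixed} starting point is enough to generate the whole distribution, which has the following consequence.

\begin{corollary}
\label{cor:transport}
Suppose that Assumption~\ref{asm:lsi} holds and let $\eps\in(0,1/2]$. There is a map $G:\R^m\to\R^d$ of each of the following kinds with $\wass_2(G_\#\gamma_m,p_0)\leqslant\eps\sqrt d$.
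\begin{enumerate}[label=\textbf{(\arabic*)},leftmargin=2em]
\item $m\leqslant C\eps^{-45}d$ and $\Lip(G)\leqslant\exp(C\eps^{-13})$.
\item $m\leqslant C\eps^{-45}d$ and $G$ is a polynomial of degree at most $\exp(C\eps^{-13})$.
\item $m=d$ and $\Lip(G)$ is bounded by a constant depending only on $\eps$.
\end{enumerate}
\end{corollary}

Conversely, $G_\#\gamma_m$ satisfies $\mathrm{LSI}(\Lip(G)^2)$. So for a family of targets of growing dimension, two properties are equivalent. The first is that, for each $\eps$, the targets lie within $\eps\sqrt d$ of measures with bounded log-Sobolev constants. The second is that, for each $\eps$, they lie within $\eps\sqrt d$ of images of Gaussians under maps with bounded Lipschitz constants.

The approximation cannot be dropped, even for $d=1$. The density proportional to $|x|^{1/2}e^{-x^2/2}$ satisfies an LSI by the criterion of~\cite{BG99}. Its Cheeger constant is zero, so it is not a Lipschitz image of a Gaussian.

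The error in Theorem~\ref{thm:conv} has four sources.
\begin{itemize}
\setlength\itemsep{0.02em}
\item The \textbf{smoothing error} $\wass_2(p_s,p_0)$ is at most $\sqrt{sd}$.
\item The \textbf{initialization error} decays like $e^{-Nh/8}d/s$ in KL divergence.
\item The \textbf{discretization error} is of order $\Lambda^2dh$ per unit time.
\item The \textbf{model error} comes from replacing $V_s$ by $U$.
\end{itemize}
The last one is the main difficulty, because we have no LSI for the measure proportional to $e^{-U}$. We prove instead an LSI with a defect that is \emph{linear} in the current law. For an individual starting point we have no bound on this defect. By linearity, its average over $x\sim p_0$ equals the defect of the chain started from $p_s$, and Theorem~\ref{thm:reg} shows that this is small.

\section{Learning from Samples}
\label{sec:learn}

\subsection{Polynomial Sample Complexity}

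Let $\mathcal P_{d,k}$ be the set of mixtures of at most $k$ distributions on $\R^d$, each satisfying Assumption~\ref{asm:lsi} and having a mean of norm at most $\sqrt d$.

\begin{theorem}
\label{thm:learn}
Let $d,k\geqslant1$, $\eps\in(0,1/2]$ and $\beta\in(0,1)$. Set $K(\eps)=\exp(\eps^{-C})$, and let
\[
n\geqslant k\,(2d)^{K(\eps)}\log(2/\beta).
\]
There is an estimator $\hat p$ such that, for every $p_0\in\mathcal P_{d,k}$, given $n$ independent samples from $p_0$,
\[
\wass_2(\hat p,p_0)\leqslant\eps\sqrt d\qquad\text{with probability at least }1-\beta .
\]
\end{theorem}

For $k=1$ the condition on the mean can be removed by first estimating the mean. The theorem involves no parametric model, no score oracle and no low intrinsic dimension. For instance, it applies to the output of any $1$-Lipschitz generator, with a sample size that does not depend on the size of the generator or on its latent dimension.

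\subsection{Limits of Moment and Statistical Query Methods}

The estimator of Theorem~\ref{thm:learn} searches over a finite net, and it is natural to ask whether a simpler method would do. A \emph{statistical query} algorithm with tolerance $\delta$ adaptively chooses measurable functions $f:\R^d\to[-1,1]$, and for each one receives a number within $\delta$ of $\int f\rmd p_0$~\cite{Kea98}. This model includes score matching by gradient descent, when the per-sample gradients are bounded and their averages are known only up to the tolerance.

\begin{theorem}
\label{thm:sq}
There is $c>0$ such that the following claims hold for all sufficiently large $d$.
\begin{enumerate}[label=\textbf{(\arabic*)},leftmargin=2em]
\item There are two distributions satisfying Assumption~\ref{asm:lsi} that have the same moments up to order $cd$ and are at $\wass_2$ distance at least $c\sqrt d$.
\item Consider a possibly randomized algorithm that makes at most $2^{cd}$ statistical queries with tolerance $2^{-cd}$ and outputs a distribution $\hat p$. There are a centered $p_0$ satisfying Assumption~\ref{asm:lsi} and valid answers for which $\wass_2(\hat p,p_0)\geqslant c\sqrt d$ with probability at least $0.9$.
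\end{enumerate}
\end{theorem}

At a fixed small $\eps$, the log-Sobolev class therefore has polynomial sample complexity and exponential statistical query complexity. This explains why the polynomials in our proof are functions of the sampler's noise and not of the data.

\section{Discussion}
\label{sec:disc}

Theorem~\ref{thm:conv} concerns one particular score model, used at one noise level. It does not assert that every estimate with small score-matching loss works, or that the exact reverse SDE is stable. Theorem~\ref{thm:sq} shows that statistical queries cannot in general find a good model and starting point. It would be useful to identify further conditions under which they can.

We have not optimized the powers of $\eps$. The exponential in $K(\eps)$ comes from the factor $e^{\Lambda Nh}$ in the Lipschitz constant of the sampler. We do not know whether $d^{\,\mathrm{poly}(1/\eps)}$ samples suffice.

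Finally, our argument uses the exponential decay of relative entropy. It leaves open whether a Poincar\'e inequality, or Talagrand's transport inequality, already implies polynomial sample complexity.

\appendix

\section{Standard Tools}

The proofs rely on the following known facts.

\begin{enumerate}[label=\textbf{(F\arabic*)},leftmargin=3em]
\item\label{F:heat} \emph{Heat flow.} For $0<s<s'$,
\[
\ent(p_{s'})-\ent(p_s)=\frac12\int_s^{s'}J(t)\rmd t,\qquad
\wass_2(p_s,p_{s'})\leqslant\frac12\int_s^{s'}\sqrt{J(t)}\rmd t .
\]
The first relation is de Bruijn's identity. The second holds because $p_t$ solves the continuity equation with velocity $\frac12\nabla V_t$~\cite[Theorem~8.3.1]{AGS08}. In addition, $\|\nabla V_s(y)\|\leqslant(3\|y\|+4\E\|X_0\|)/s$ for all $y$~\cite[Proposition~2]{PW16}.

\item\label{F:conv} \emph{Displacement convexity} (\cite{McC97}; \cite[Sections~10.1 and~10.4]{AGS08}). Let $\rho,\rho'$ be densities with finite second moments, and let $\rho$ have finite Fisher information. If $(Y,Y')$ is their $\wass_2$-optimal coupling, then
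\[
\ent(\rho')-\ent(\rho)\leqslant-\E\langle\nabla\log\rho(Y),Y'-Y\rangle .
\]

\item\label{F:lsi} \emph{Consequences of an LSI} (\cite[Chapters~5 and~9]{BGL14}; \cite{OV00}). The measure $\gamma_m$ satisfies $\mathrm{LSI}(1)$. Suppose that $\mu$ satisfies $\mathrm{LSI}(\kappa)$. Then its covariance is at most $\kappa I_d$, and centered $1$-Lipschitz functions are sub-Gaussian with variance proxy $\kappa$. Its image under an $L$-Lipschitz map satisfies $\mathrm{LSI}(L^2\kappa)$, and $\mu*\mathcal N(0,sI_d)$ satisfies $\mathrm{LSI}(\kappa+s)$. Talagrand's inequality $\wass_2^2(\rho,\mu)\leqslant2\kappa\,\KL(\rho\,\|\,\mu)$ holds for all $\rho$.

\item\label{F:langevin} \emph{Langevin diffusion.} Let $(P_t)$ be the Markov semigroup of ${\rm d}Y_t=-\nabla V_s(Y_t)\rmd t+\sqrt2\rmd W_t$, and suppose that $p_s$ satisfies $\mathrm{LSI}(\kappa)$. If $\KL(\rho\,\|\,p_s)<\infty$, then
\[
\KL(\rho P_t\,\|\,p_s)\leqslant e^{-2t/\kappa}\,\KL(\rho\,\|\,p_s),\qquad
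\wass_2^2(\rho,\rho P_t)\leqslant t\big(\KL(\rho\,\|\,p_s)-\K L(\rho P_t\,\|\,p_s)\big).
\]
The first bound is~\cite[Theorem~5.2.1]{BGL14}. The second follows from Cauchy--Schwarz, because the squared metric speed is at most the entropy dissipation (\cite{OV00}; \cite[Lemma~6.1]{AGS14}). It requires no curvature bound. It extends from bounded ratios $\rho/p_s$ to finite entropy by truncation and lower semicontinuity.

\item\label{F:euler} \emph{Euler scheme} (\cite{VW19}, in the form proved in~\cite{BCE22}). Let $\pi\propto e^{-U}$ be a probability density with $U$ smooth and $\Lip(\nabla U)\leqslant\Lambda$, and let $h<1/(6\Lambda)$. Let $\rho_t$ be the law at time $t$ of the interpolated scheme ${\rm d}Y_t=-\nabla U(Y_{h\lfloor t/h\rfloor})\rmd t+\sqrt2\rmd W_t$, with $\KL(\rho_0\,\|\,\pi)<\infty$. Then, between grid points,
\[
\frac{\rm d}{{\rm d}t}\KL(\rho_t\,\|\,\pi)\leqslant-\frac12\FI(\rho_t\,\|\,\pi)+8\Lambda^2dh .
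\]
No convexity or functional inequality is required of $\pi$.
\end{enumerate}

\section{Proof of Section~\ref{sec:reg}}

We use an elementary lemma on sup-convolutions, proved in Appendix~\ref{app:aux}.

\begin{lemma}
\label{lem:sup}
Let $b>0$, and let $f\in C^1(\R^d)$ be such that $f(x)-\frac b4\|x\|^2$ is concave. Define $S_bf(x)=\max_z\{f(z)-\frac b2\|z-x\|^2\}$. Then $S_bf\in C^1(\R^d)$, $\Lip(\nabla S_bf)\leqslant b$, and
\[
\nabla S_bf\Big(z-\frac{\nabla f(z)}b\Big)=\nabla f(z),\qquad
0\leqslant S_bf-f\leqslant\frac{\|\nabla f\|^2}b,\qquad
\|\nabla S_bf\|\leqslant2\|\nabla f\| .
\]
\end{lemma}

Throughout this section, write $J=J(s)$ and $\omega=\omega(s)$. We first construct a smooth potential with the right gradient, and then correct its values.

\begin{proposition}
\label{prop:grad}
The function $B=S_{2/\tau}V_{s+\tau}$ satisfies
\[
\Lip(\nabla B)\leqslant2/\tau,\qquad\int\|\nabla B-\nabla V_s\|^2\rmd p_s\leqslant98\,\omega .
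\]
\end{proposition}

\begin{proof}
By~\eqref{eq:tweedie}, $\nabla^2V_{s+\tau}\preccurlyeq I_d/\tau$. Hence Lemma~\ref{lem:sup} applies and gives the Lipschitz bound.

Let $Y_i\sim p_{s+i\tau}$ for $i=0,1,2$, with $(Y_0,Y_1)$ and $(Y_1,Y_2)$ optimally coupled. For $i=0,1$, define
\[
v_i=\frac2\tau(Y_{i+1}-Y_i),\qquad a_i=\nabla V_{s+i\tau}(Y_i).
\]
On $[s,s+2\tau]$ the Fisher information lies between $J-\omega$ and $J$. By~\ref{F:heat} and~\ref{F:conv},
\[
\|v_i\|_{\Ltwo}^2\leqslant J,\qquad\|a_i\|_{\Ltwo}^2\leqslant J,\qquad
\E\langle a_i,v_i\rangle\geqslant\frac2\tau\big(\ent(p_{s+(i+1)\tau})-\ent(p_{s+i\tau})\big)\geqslant J-\omega .
\]
Expanding the square gives
\begin{equation}
\label{eq:va}
\|v_i-a_i\|_{\Ltwo}\leqslant\sqrt{2\omega},\qquad i=0,1 .
\end{equation}

Next we show that the two velocities almost agree. Apply~\ref{F:conv} and Cauchy--Schwarz to $p_s$ and $p_{s+2\tau}$. Since $(Y_0,Y_2)$ is a coupling of these laws,
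\[
\tau(J-\omega)\leqslant\ent(p_{s+2\tau})-\ent(p_s)\leqslant\sqrt J\,\wass_2(p_s,p_{s+2\tau})\leqslant\frac{\tau\sqrt J}2\|v_0+v_1\|_{\Ltwo}.
\]
The parallelogram identity yields
\[
\|v_0-v_1\|_{\Ltwo}^2\leqslant4J-\frac{4(J-\omega)^2}J\leqslant8\omega .
\]
Together with~\eqref{eq:va}, this gives $\|v_0-a_1\|_{\Ltwo}\leqslant3\sqrt{2\omega}$.

By Lemma~\ref{lem:sup}, $\nabla B(Y_1-\frac\tau2a_1)=a_1$. Since $Y_0=Y_1-\frac\tau2v_0$ and $\nabla B$ is $(2/\tau)$-Lipschitz, we have $\|\nabla B(Y_0)-a_1\|\leqslant\|v_0-a_1\|$. Therefore
\[
\|\nabla B(Y_0)-a_0\|_{\Ltwo}\leqslant2\|v_0-a_1\|_{\Ltwo}+\|v_0-a_0\|_{\Ltwo}\leqslant7\sqrt{2\omega}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}

Set $f=V_s-B$. Since $1/s+2/\tau\leqslant3/\tau$, the function $f(x)-\frac3{2\tau}\|x\|^2$ is concave. Lemma~\ref{lem:sup} thus applies with $b=6/\tau$, and we define
\[
U=B+S_{6/\tau}f .
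\]
Then $\Lip(\nabla U)\leqslant8/\tau$ and $U-V_s=S_{6/\tau}f-f$. Consequently, at every point,
\[
0\leqslant U-V_s\leqslant\frac\tau6\|\nabla f\|^2,\qquad\|\nabla U-\nabla V_s\|\leqslant3\|\nabla f\| .
\]
Proposition~\ref{prop:grad} now gives~\eqref{eq:reg2}, with constants $98/6<17$ and $882<900$.

It remains to make $U$ smooth. If $\omega=0$, then $U=V_s$ is already smooth. Otherwise, convolve $U$ with a smooth even probability density supported in a ball of radius $\delta$, and add $4\delta^2/\tau$. The result dominates $U$, exceeds it by at most $8\delta^2/\tau$, and has the same Lipschitz bound on its gradient. Its gradient differs from $\nabla U$ by at most $8\delta/\tau$. Hence~\eqref{eq:reg1} and~\eqref{eq:reg2} hold for small $\delta$.

Finally,
\[
\int_{s_0}^{2s_0}\big(J(t)-J(t+2\tau)\big)\rmd t
=\int_{s_0}^{s_0+2\tau}J(t)\rmd t-\int_{2s_0}^{2s_0+2\tau}J(t)\rmd t\leqslant\frac{2\tau d}{s_0},
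\]
which is~\eqref{eq:avg}.\qed

\section{Proof of Section~\ref{sec:conv}}

By translation we may assume that $p_0$ is centered, so that $\E\|X_0\|^2\leqslant d$. Fix $s\leqslant1$ and write $p=p_s$ and $V=V_s$. By~\ref{F:lsi}, $p$ satisfies $\mathrm{LSI}(2)$.

Let $U\geqslant V$ be smooth, with $\Lip(\nabla U)\leqslant\Lambda$ for some $\Lambda\geqslant1$. Since $\int e^{-U}\leqslant1$, the probability density $\pi\propto e^{-U}$ is well defined. Set
\[
g=U-V\geqslant0,\qquad r=\frac1{2\Lambda},\qquad
\free(\rho)=\int U\rmd\rho-\ent(\rho)=\KL(\rho\,\|\,p)+\int g\rmd\rho .
\]
The free energy $\free(\rho)$ differs from $\KL(\rho\,\|\,\pi)$ by a constant. It dominates both $\KL(\rho\,\|\,p)$ and $\int g\rmd\rho$. The semigroup $(P_t)$ of~\ref{F:langevin} is driven by the true score and is used only in the analysis.

We first prove the log-Sobolev inequality with a linear defect.

\begin{proposition}
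\label{prop:defect}
If $\rho$ has finite second moment and $\free(\rho)<\infty$, then
\[
\free(\rho)\leqslant4\,\FI(\rho\,\|\,\pi)+8\Lambda\int g\rmd(\rho P_r).
\]
\end{proposition}

\begin{proof}
We may assume that $I=\FI(\rho\,\|\,\pi)$ is finite. Then $\rho$ has finite Fisher information, because $\nabla U$ grows at most linearly. Put
\[
\rho'=\rho P_r,\qquad H=\KL(\rho\,\|\,p),\qquad H'=\KL(\rho'\,\|\,p),\qquad W=\wass_2(\rho,\rho').
\]
By~\ref{F:langevin},
\begin{equation}
\label{eq:drop}
\Lambda W^2\leqslant\frac12(H-H'),\qquad H-H'\geqslant(1-e^{-r})H\geqslant\frac r2H .
\end{equation}
Let $(Y,Y')$ be the optimal coupling of $\rho$ and $\rho'$. By~\ref{F:conv} and $\nabla^2U\succcurlyeq-\Lambda I_d$,
\begin{align*}
\free(\rho)-\free(\rho')
&\leqslant-\E\langle\nabla U(Y)+\nabla\log\rho(Y),Y'-Y\rangle+\frac\Lambda2W^2\\
&\leqslant\sqrt I\,W+\frac\Lambda2W^2\leqslant rI+\Lambda W^2 .
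\end{align*}
The left-hand side equals $H-H'+\int g\rmd\rho-\int g\rmd\rho'$. Using~\eqref{eq:drop}, we obtain
\[
\frac r4H+\int g\rmd\rho\leqslant rI+\int g\rmd\rho' .
\]
Since $g\geqslant0$ and $r\leqslant1$, the left-hand side is at least $\frac r4\free(\rho)$. Multiplying by $4/r=8\Lambda$ finishes the proof.
\end{proof}

The next proposition bounds the defect of a law whose free energy is small compared with $d/\Lambda$.

\begin{proposition}
\label{prop:small}
If $\free(\nu)\leqslant ad/\Lambda$ for some $a\in(0,1]$, then
\[
\Lambda\int g\rmd(\nu P_r)\leqslant\frac{51\sqrt a\,d}s .
\]
\end{proposition}

\begin{proof}
By~\ref{F:heat}, $\|\nabla V(y)\|\leqslant4(\|y\|+\sqrt d)/s$. We also have $U(y+w)+U(y-w)\leqslant2U(y)+\Lambda\|w\|^2$ and $g(y-w)\geqslant0$. Hence, for all $y,w\in\R^d$,
\begin{align}
g(y+w)&\leqslant g(y+w)+g(y-w)\notag\\
&\leqslant2g(y)+\Lambda\|w\|^2+2V(y)-V(y+w)-V(y-w)\notag\\
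&\leqslant2g(y)+\Lambda\|w\|^2+\frac8s\big(\|y\|+\|w\|+\sqrt d\big)\|w\| .\label{eq:gap}
\end{align}
Let $(Y,Y+w)$ be the optimal coupling of $\nu$ and $\nu P_r$. Then $\E g(Y)\leqslant ad/\Lambda$, and~\ref{F:langevin} gives
\[
\|w\|_{\Ltwo}^2\leqslant r\,\KL(\nu\,\|\,p)\leqslant\frac{ad}{2\Lambda^2}.
\]
Talagrand's inequality gives $\|Y\|_{\Ltwo}\leqslant\sqrt{2d}+2\sqrt{\KL(\nu\,\|\,p)}\leqslant4\sqrt d$. Taking expectations in~\eqref{eq:gap} and using Cauchy--Schwarz,
\[
\Lambda\,\E g(Y+w)\leqslant2ad+\frac{ad}2+\frac8s\cdot6\sqrt d\cdot\sqrt{ad}\leqslant\frac{51\sqrt a\,d}s.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

\textbf{Parameters.} For a small absolute constant $c_0>0$, set
\[
s_0=\frac{\eps^2}8,\qquad\eta=c_0\eps^8,\qquad\tau=\frac{\eta s_0^2}2,\qquad\Lambda=\frac8\tau,
\]
\[
T=8\log\frac{256}{\eps^4},\qquad N=\Big\lceil\frac{8\Lambda^3T^2}\eta\Big\rceil,\qquad h=\frac TN .
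\]
These numbers obey the bounds in the theorem. They also satisfy $h<1/(6\Lambda)$ and
\begin{equation}
\label{eq:step}
8\Lambda^2hT\leqslant\eta/\Lambda .
\end{equation}
By~\eqref{eq:avg}, some $s\in[s_0,2s_0]$ has $\omega(s)\leqslant\eta d$. Let $U$ be given by Theorem~\ref{thm:reg} for this $s$. Its squared score error is at most $900\eta d\leqslant\eps^8d$, and
\begin{equation}
\label{eq:Fp}
\free(p)=\int g\rmd p\leqslant17\tau\eta d=\frac{136\,\eta d}\Lambda .
\end{equation}

\noindent\textbf{The averaged chain.} Let $\rho_t^x$ be the law of the interpolated Euler scheme started from $\rho_0^x=\mathcal N(x,sI_d)$, so that $\rho_T^x=\law(\vartheta_N^x)$. The mixture $\nu_t=\int\rho_t^x\,p_0({\rm d}x)$ is the law of the same scheme started from $p$. By~\ref{F:euler}, \eqref{eq:step} and~\eqref{eq:Fp},
\[
\free(\nu_t)\leqslant\free(p)+8\Lambda^2dhT\leqslant\frac{137\,\eta d}\Lambda,\qquad0\leqslant t\leqslant T .
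\]
By linearity and Proposition~\ref{prop:small},
\begin{equation}
\label{eq:avgdefect}
\Lambda\int\Big(\int g\rmd(\rho_t^xP_r)\Big)p_0({\rm d}x)=\Lambda\int g\rmd(\nu_tP_r)\leqslant\frac{C\sqrt\eta\,d}s,
\end{equation}
where $C$ does not depend on $c_0$.

\vspace{0.2cm}
\noindent\textbf{The individual chains.} For each $x$, combining~\ref{F:euler} with Proposition~\ref{prop:defect} gives
\[
\frac{\rm d}{{\rm d}t}\free(\rho_t^x)\leqslant-\frac18\free(\rho_t^x)+\Lambda\int g\rmd(\rho_t^xP_r)+8\Lambda^2dh .
\]
Apply Gr\"onwall's inequality for each $x$, and then integrate over $x$. By~\eqref{eq:step} and~\eqref{eq:avgdefect},
\[
\int\free(\rho_T^x)\,p_0({\rm d}x)\leqslant e^{-T/8}\int\free(\rho_0^x)\,p_0({\rm d}x)+\frac{C\sqrt\eta\,d}s .
\]
The mixture $p$ minimizes $q\mapsto\int\KL(\rho_0^x\,\|\,q)\,p_0({\rm d}x)$. Comparing it with $q=\mathcal N(0,sI_d)$ gives
\[
\int\free(\rho_0^x)\,p_0({\rm d}x)\leqslant\frac d{2s}+\int g\rmd p\leqslant\frac ds .
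\]
Since $s\geqslant\eps^2/8$, we conclude, for small enough $c_0$, that
\[
\int\KL(\rho_T^x\,\|\,p)\,p_0({\rm d}x)\leqslant\int\free(\rho_T^x)\,p_0({\rm d}x)\leqslant\frac{\eps^2d}{32}+C\sqrt{c_0}\,\eps^2d\leqslant\frac{\eps^2d}{16}.
\]
Talagrand's inequality gives $\int\wass_2^2(\rho_T^x,p)\,p_0({\rm d}x)\leqslant\eps^2d/4$. As $\wass_2(p,p_0)\leqslant\sqrt{sd}\leqslant\eps\sqrt d/2$, Minkowski's inequality completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:transport}}

\textbf{Proof of Claim (1).} Apply Theorem~\ref{thm:conv} with accuracy $\eps/2$, and fix $x$ with $\wass_2(\law(\vartheta_N^x),p_0)\leqslant\eps\sqrt d/2$. Let $m=(N+1)d$, and let $G_0$ be the map $\xi=(\xi_0,\dots,\xi_N)\mapsto\vartheta_N^x$. Iterating~\eqref{eq:EM} and using Cauchy--Schwarz,
\begin{align*}
\|G_0(\xi)-G_0(\xi')\|
&\leqslant(1+h\Lambda)^N\Big(\sqrt s\,\|\xi_0-\xi_0'\|+\sqrt{2h}\sum_{n=1}^N\|\xi_n-\xi_n'\|\Big)\\
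&\leqslant e^{\Lambda T}\sqrt{1+2T}\,\|\xi-\xi'\| .
\end{align*}
The constant $L=e^{\Lambda T}\sqrt{1+2T}$ depends only on $\eps$ and is at most $\exp(C\eps^{-13})$.

\vspace{0.2cm}
\noindent\textbf{Proof of Claim (2).} Let $G$ be the orthogonal projection of $G_0$, in $L^2(\gamma_m;\R^d)$, onto the polynomials of degree at most $K=\lceil4L^2/\eps^2\rceil$. The Gaussian Dirichlet form weights each squared Hermite coefficient by its degree, and each of the $d$ coordinates of $G_0$ is $L$-Lipschitz. Hence
\[
\|G-G_0\|_{L^2(\gamma_m)}^2\leqslant\frac{dL^2}{K+1}\leqslant\frac{\eps^2d}4,
\]
and the triangle inequality gives the claim.

\vspace{0.2cm}
\noindent\textbf{Proof of Claim (3).} Some Borel map pushes $\gamma_1$ forward to $\gamma_{N+1}$, and Lipschitz maps are dense in $L^2(\gamma_1;\R^{N+1})$. So there is a Lipschitz map $\phi:\R\to\R^{N+1}$, depending only on $\eps$, with $\wass_2(\phi_\#\gamma_1,\gamma_{N+1})\leqslant\eps/(2L)$. Applying $\phi$ to each coordinate defines $\Phi:\R^d\to\R^m$ with
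\[
\Lip(\Phi)=\Lip(\phi),\qquad\wass_2(\Phi_\#\gamma_d,\gamma_m)\leqslant\frac{\eps\sqrt d}{2L}.
\]
Take $G=G_0\circ\Phi$.\qed

\section{Proof of Section~\ref{sec:learn}}

\subsection{Proof of Theorem~\ref{thm:learn}}

\textbf{A finite net.} Let $\alpha\in(0,1/2]$. By Corollary~\ref{cor:transport}, each member of $\mathcal P_{d,1}$ is within $\alpha\sqrt d$ in $\wass_2$ of some $G_\#\gamma_m$, where $G$ is a polynomial of degree at most $K$. Here $m\leqslant C\alpha^{-45}d$ and $K\leqslant\exp(C\alpha^{-13})$ can be taken the same for all members.

Members have second moment at most $2d$, so $\|G\|_{L^2(\gamma_m)}\leqslant2\sqrt d$. These maps therefore lie in a Euclidean ball of dimension at most $D=d(m+1)^K$, which has an $\alpha\sqrt d$-net of size at most $(5/\alpha)^D$. Thus $\mathcal P_{d,1}$ is covered by that many $\wass_2$ balls of radius $3\alpha\sqrt d$. After doubling the radius, we may take the centers in $\mathcal P_{d,1}$.

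Now form all mixtures of $k$ such centers, with weights in an $\alpha$-net of the simplex in the $\ell_1$ norm. Changing the weights by $\alpha$ in $\ell_1$ moves a mixture by at most $\alpha\sqrt{2d}$ in $\wass_1$. We obtain $q_1,\dots,q_M\in\mathcal P_{d,k}$ such that
\[
\log M\leqslant k(D+1)\log(5/\alpha),\qquad
\min_i\wass_1(q_i,p_0)\leqslant8\alpha\sqrt d\quad\text{for all }p_0\in\mathcal P_{d,k}.
\]

\noindent\textbf{Selection.} By Kantorovich--Rubinstein duality, for each pair $(i,j)$ there is a $1$-Lipschitz function $f_{ij}$ with $f_{ij}(0)=0$ and $\int f_{ij}\rmd(q_i-q_j)=\wass_1(q_i,q_j)$. Define
\[
\mathsf D(\mu,\nu)=\max_{i,j}\Big|\int f_{ij}\rmd(\mu-\nu)\Big| .
\]
This pseudometric is at most $\wass_1$, and it equals $\wass_1$ on the net. Let $\mu_n$ be the empirical measure, and let $\hat p$ minimize $\mathsf D(\cdot,\mu_n)$ over the net. If $q$ is a net point closest to $p_0$ in $\wass_1$, then
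\[
\wass_1(\hat p,q)=\mathsf D(\hat p,q)\leqslant2\,\mathsf D(q,\mu_n)\leqslant16\alpha\sqrt d+2\,\mathsf D(p_0,\mu_n).
\]
By~\ref{F:lsi}, under every member of $\mathcal P_{d,k}$ the variable $\|X\|$ has sub-Gaussian norm at most $C\sqrt d$. Moreover, $|f_{ij}(X)|\leqslant\|X\|$. Hoeffding's inequality and a union bound give $\mathsf D(p_0,\mu_n)\leqslant\alpha\sqrt d$ with probability at least $1-\beta$, provided that
\begin{equation}
\label{eq:n}
n\geqslant C\alpha^{-2}\log(2M/\beta).
\end{equation}
On this event, $\wass_1(\hat p,p_0)\leqslant26\alpha\sqrt d$.

\vspace{0.2cm}
\noindent\textbf{From $\wass_1$ to $\wass_2$.} Let $(X,X')$ be a $\wass_1$-optimal coupling of $\hat p$ and $p_0$. Both laws have fourth moment at most $Cd^2$. H\"older's inequality gives
\[
\wass_2^2(\hat p,p_0)\leqslant\big(\E\|X-X'\|\big)^{2/3}\big(\E\|X-X'\|^4\big)^{1/3}\leqslant C\alpha^{2/3}d .
\]
Choose $\alpha=c\eps^3$. Since $m+1\leqslant(2d)^{C\log(1/\alpha)}$, the sample size in the theorem satisfies~\eqref{eq:n}.\qed

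\subsection{Proof of Theorem~\ref{thm:sq}}

\textbf{Construction.} Let $\ell$ be the largest even integer with $2\ell\leqslant d$. We work in $\R^{2\ell}$ and set any remaining coordinates to zero.

We use the standard existence of unique-neighbor expanders, which follows from the expansion of random biregular graphs~\cite{SS96}. There are absolute constants $D_0$ and $c_1>0$ such that, for all large even $\ell$, some bipartite graph has the following properties. It has $\ell$ left vertices, $\ell/2$ right vertices, and all degrees at most $D_0$. For every nonempty set of at most $c_1\ell$ left vertices, some right vertex is adjacent to exactly one vertex of the set. Let $A\in\{0,1\}^{\ell\times\ell/2}$ be the adjacency matrix. Its operator norm is at most $D_0$.

Define the $1$-Lipschitz map $\iota(y)=(\cos y_j,\sin y_j)_{j\leqslant\ell}$, and let $u$ be the law of $\iota(y)$ for $y$ uniform on $[0,2\pi)^\ell$. For a diagonal sign matrix $\Sigma$ and $a\in[0,2\pi)^\ell$, put
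\[
\mu_{\Sigma,a}=\law\big(\iota(a+\Sigma A\theta)\big),\qquad\theta\text{ uniform on }[0,2\pi)^{\ell/2}.
\]
Both $u$ and $\mu_{\Sigma,a}$ are $\sqrt{2\pi}D_0$-Lipschitz images of standard Gaussians. After division by this constant they satisfy Assumption~\ref{asm:lsi}. The rescaling affects only $c$, so we omit it. From now on, $\Sigma$ and $a$ are independent and uniform.

\vspace{0.2cm}
\noindent\textbf{Fourier coefficients.} For $w\in\mathbb Z^\ell\setminus\{0\}$,
\[
\E_\theta\,e^{i\langle w,\,a+\Sigma A\theta\rangle}=e^{i\langle w,a\rangle}\,\mathbf 1\{A^\top\Sigma w=0\}.
\]
If $w$ has at most $c_1\ell$ nonzero entries, a unique neighbor of its support shows that $A^\top\Sigma w\neq0$. Thus every $\mu_{\Sigma,a}$ has the same moments as $u$ up to order $c_1\ell$. In particular, it is centered.

If the support of $w$ is larger, we can greedily choose at least $c_2\ell$ of its vertices with pairwise disjoint neighborhoods, where $c_2=c_1/D_0^2$. Condition on the signs of all other vertices. Each chosen vertex $j$ has a neighbor, and the corresponding coordinate of $A^\top\Sigma w$ vanishes for at most one value of $\Sigma_{jj}$. Hence $\mathbb P(A^\top\Sigma w=0)\leqslant2^{-c_2\ell}$ for every $w\neq0$.

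For $|f|\leqslant1$, let $\hat f(w)$ be the Fourier coefficients of $f\circ\iota$. Parseval's identity in the variable $a$ gives
\begin{equation}
\label{eq:parseval}
\E\Big|\int f\rmd(\mu_{\Sigma,a}-u)\Big|^2=\sum_{w\neq0}|\hat f(w)|^2\,\mathbb P(A^\top\Sigma w=0)\leqslant2^{-c_2\ell}.
\end{equation}

\noindent\textbf{Separation.} Fix $x=(x_1,\dots,x_\ell)\in(\R^2)^\ell$ and $b\in(0,1/2)$. For a uniform point $e$ of the unit circle, $\E\exp(-\|x_j-e\|^2/b^2)\leqslant Cb$. By the exponential Markov inequality, the ball of radius $2b\sqrt\ell$ about $x$ has $u$-measure at most $(Cb)^\ell$.

A grid of spacing $b/D_0$ for $\theta$ has at most $(7D_0/b)^{\ell/2}$ points. Their images form a $b\sqrt\ell$-net of the support of $\mu_{\Sigma,a}$, and each image has law $u$ because $a$ is uniform. For a small absolute constant $b$, a union bound gives
\[
\mathbb P\big(\operatorname{dist}(x,\operatorname{supp}\mu_{\Sigma,a})\leqslant b\sqrt\ell\big)\leqslant(7D_0/b)^{\ell/2}(Cb)^\ell\leqslant2^{-\ell}.
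\]
Integrate this over $x\sim\nu$, for any fixed distribution $\nu$, and apply Markov's inequality. With probability at least $1-2^{1-\ell}$, at least half of the mass of $\nu$ is farther than $b\sqrt\ell$ from the support. Therefore
\begin{equation}
\label{eq:far}
\mathbb P\Big(\wass_2(\nu,\mu_{\Sigma,a})\geqslant b\sqrt{\ell/2}\Big)\geqslant1-2^{1-\ell}.
\end{equation}
Taking $\nu=u$ proves Claim (1).

\vspace{0.2cm}
\noindent\textbf{Proof of Claim (2).} Let the oracle answer $\int f\rmd u$ whenever this is valid, and the exact mean otherwise. Fix the random seed of the algorithm, and consider the run in which every answer is $\int f\rmd u$. Its queries and its output $\nu$ do not depend on $(\Sigma,a)$. By~\eqref{eq:parseval}, Chebyshev's inequality and a union bound, the actual run on $\mu_{\Sigma,a}$ differs from this one with probability at most $2^{3cd-c_2\ell}$.

Together with~\eqref{eq:far}, this shows that, for small $c$ and large $d$, the error is at least $c\sqrt d$ with probability at least $0.9$ over $(\Sigma,a)$ and the seed. Some fixed $(\Sigma,a)$ therefore has this property over the seed alone.\qed

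\section{Proof of the Auxiliary Lemma}
\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:sup}}

The function $z\mapsto f(z)-\frac b2\|z-x\|^2$ is $(b/2)$-strongly concave. It has a unique maximizer $z(x)$, characterized by $x=z-\nabla f(z)/b$. Its gradient at $z=x$ is $\nabla f(x)$, so strong concavity gives
\[
0\leqslant S_bf(x)-f(x)\leqslant\frac{\|\nabla f(x)\|^2}b,\qquad\|z(x)-x\|\leqslant\frac{2\|\nabla f(x)\|}b .
\]
For $z=z(x)$ and $z'=z(x')$, the concavity assumption implies
\[
\langle x-x',z-z'\rangle=\|z-z'\|^2-\frac1b\langle\nabla f(z)-\nabla f(z'),z-z'\rangle\geqslant\frac12\|z-z'\|^2 .
\]
Expanding the square, we get $\|(z-x)-(z'-x')\|\leqslant\|x-x'\|$. In particular, $z(\cdot)$ is continuous, and the envelope theorem gives
\[
\nabla S_bf(x)=b\,(z(x)-x)=\nabla f(z(x)).
\]
All the claims follow from these displays.\qed

\end{document}
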